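\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\head}[1]{\mathit{head}(#1)}
\newcommand{\body}[1]{\mathit{body}(#1)}
\newcommand{\pbody}[1]{\mathit{body}^{+}(#1)}
\newcommand{\nbody}[1]{\mathit{body}^{-}(#1)}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\ok}[1]{\mathsf{ok}(n_{#1})}
\newcommand{\ap}[1]{\mathsf{ap}(n_{#1})}
\newcommand{\bl}[1]{\mathsf{bl}(n_{#1})}
\newcommand{\rdy}[2]{\mathsf{rdy}(n_{#1},n_{#2})}
\newcommand{\pref}[2]{(n_{#1}\prec n_{#2})}
\newcommand{\Lit}{\mathcal{L}}
\newcommand{\LA}{\mathcal{L}_{\mathcal{A}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ps}{\Pi^{\star}}
\newcommand{\BE}{\textsc{be}}
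\newcommand{\lm}{\mathrm{lm}}
\newcommand{\LPif}{\leftarrow}

\title{A Short Correctness Proof for\\ Compiled Preferences in Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delgrande, Schaub, and Tompits compile a finite propositional logic program with dynamic
preferences among its rules into an ordinary logic program. Their central theorem states that the
consistent answer sets of the result, restricted to the original language, are exactly the order
preserving answer sets. We give a short, self-contained proof of this theorem in its full
generality. Given a candidate set of literals, we list rules greedily for as long as order
preservation permits. Each side of the theorem then holds just when the list produces the candidate.
The translation is examined only once, by one induction and one closure check that serve both
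directions. We also derive the version for static preferences. Finally, the same method proves the
correctness of their encoding of Brewka and Eiter's semantics, for static preferences and
consistent answer sets.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When two rules of a logic program conflict, one often knows which of them should prevail. This
knowledge may itself be defeasible, and so it is natural to derive it within the program. Consider
for instance
\begin{equation}\label{eq:example}
\begin{array}{rcrcl}
r_1&=&p&\LPif&\naf q\\
r_2&=&q&\LPif&\naf p\\
r_3&=&n_2\prec n_1&\LPif&\naf u\ ,
\end{array}
\end{equation}
where $n_i$ is the name of $r_i$. One answer set contains $p$ and the other contains $q$. Both
contain $n_2\prec n_1$, which gives $r_1$ priority over $r_2$, and so only the first should be kept.

\citet{dst03} formalise this by calling an answer set \emph{order preserving} if the rules can be
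listed so that each is dealt with after those of higher priority, using only conclusions drawn
earlier. They also give a translation $\T$ into programs without preference handling. Their central
result is that $\T$ is sound and complete for consistent order preserving answer sets. It justifies
their compiler, and it underlies their results on static preferences and on complexity. Its proof
takes several pages, with a separate construction for each direction.

Our goal is to prove this result with as little machinery as possible. The idea is to allow the list
of rules to be \emph{incomplete}. Fix a consistent set $X$ of literals, and keep appending rules
for as long as the conditions of order preservation allow. We show that (i) $X$ is an order
preserving answer set iff the applied rules of such a list produce $X$, and (ii) they produce $X$
iff $X$ stems from an answer set of the translated program. The first statement does not involve
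the translation. The second holds because the list, as long as it stays within $X$, computes the
least model of the translated program's reduct. Together the two proofs take little more than a
page, and use nothing beyond the definition of an answer set.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:order} states the theorem, reduces it
to (i) and (ii), and treats static preferences. Section~\ref{sec:be} applies the method to the
encoding of the semantics of \citet{be99}. Section~\ref{sec:related} compares our argument with
earlier ones, and Section~\ref{sec:discussion} concludes. All proofs are in
Appendix~\ref{sec:proofs}. Results of \citet{dst03} are numbered as in the arXiv version.

\section{Definitions and Notation}
\label{sec:background}

We work with propositional extended logic programs \citep{gl91}. A \emph{literal} is an atom $A$ or
its classical negation $\neg A$. A \emph{program} is a finite set of \emph{rules}
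\[
r\;=\;L_0\LPif L_1,\dots,L_m,\naf L_{m+1},\dots,\naf L_n
\]
built from literals. We write $\head{r}=L_0$, $\pbody{r}=\{L_1,\dots,L_m\}$, and
$\nbody{r}=\{L_{m+1},\dots,L_n\}$, and $\body{r}$ for the whole right-hand side. A set $X$ of
literals \emph{defeats} $r$ if $\nbody{r}\cap X\neq\emptyset$, and is \emph{consistent} if it
includes no pair $A,\neg A$. A constraint ${}\LPif B$ abbreviates $p\LPif B,\naf p$ for a fresh
atom~$p$.

A program $P$ without $\mathit{not}$ is \emph{basic}. A set of literals is \emph{closed} under $P$
if it contains the head of each rule of $P$ whose body it includes. We write $\lm(P)$ for the least
closed set, consistent or not. The \emph{reduct} $\Pi^X$ of a program $\Pi$ consists of the rules
$\head{r}\LPif\pbody{r}$ for those $r\in\Pi$ not defeated by $X$. A consistent set $X$ is an
\emph{answer set} of $\Pi$ iff $X=\lm(\Pi^X)$. The only inconsistent set that can be an answer set
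is the set of all literals of the language. For any $X$, the \emph{generating rules} are
\[
\Gamma^X_\Pi=\{r\in\Pi\mid\pbody{r}\subseteq X\text{ and }\nbody{r}\cap X=\emptyset\}\ .
\]
A consistent answer set is the set of heads of its generating rules.

In an \emph{ordered} program $\Pi$, each rule $r$ has its own name $n_r$. The language $\Lit$
consists of the literals over a non-empty set $\mathcal{A}$ of regular atoms, which form $\LA$, and
those over the \emph{preference atoms} $n_r\prec n_s$ for $r,s\in\Pi$. Preference atoms may occur
anywhere in $\Pi$. We write $r<_X s$, and say that $s$ is \emph{above} $r$, if $\pref{r}{s}\in X$.
The program $\Ps$ extends $\Pi$ by the rules
\[
t(r,s,u):\ \pref{r}{u}\LPif\pref{r}{s},\pref{s}{u}
\qquad\text{and}\qquad
as(r,s):\ \neg\pref{s}{r}\LPif\pref{r}{s}
\]
for all $r,s,u\in\Pi$. These added rules are \emph{unnamed}, so $<_X$ does not relate them to any
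rule.\footnote{They count as new rules even if $\Pi$ has a rule of the same form. This agrees with
the translation, which leaves them untagged, and it is the reading under which the theorem holds.
For let $\Pi$ consist of $r_1=\pref{2}{3}\LPif$, $r_2=\neg\pref{3}{2}\LPif\pref{2}{3}$, and
$r_3=p\LPif\neg\pref{3}{2}$. Then $\T(\Pi)$ has a consistent answer set. But if $r_2$ were
identified with $as(r_2,r_3)$, Definition~\ref{def:dynamic} would require it to come both before
and after $r_3$.}

\section{Order Preserving Logic Programs}
\label{sec:order}

We first recall the semantics, which is Definition~3 of \citet{dst03}.

\begin{definition}\label{def:dynamic}
Let $\Pi$ be an ordered program, let $X$ be a consistent answer set of $\Ps$, and put
$\Gamma=\Gamma^X_{\Ps}$. We call $X$ \emph{$<_X$-preserving} if $\Ps$ has an enumeration
$\langle r_i\rangle_{i\in I}$ such that, with $H_i=\{\head{r_k}\mid r_k\in\Gamma,\ k<i\}$, the
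following hold for all $i,j\in I$:
\begin{enumerate}
\item if $r_i<_X r_j$, then $j<i$;
\item if $r_i<_X r_j$, then $\pref{r_i}{r_j}\in H_i$;
\item if $r_i\in\Gamma$, then $\pbody{r_i}\subseteq H_i$; and
\item if $r_i\notin\Gamma$, then $\pbody{r_i}\not\subseteq X$ or $H_i$ defeats $r_i$.
\end{enumerate}
\end{definition}

\subsection{Encoding}

The translation adds new atoms, called \emph{tags}. They record that a rule may be considered
($\mathsf{ok}$), is applied ($\mathsf{ap}$), is blocked ($\mathsf{bl}$), or need not wait for a
given other rule ($\mathsf{rdy}$).

\begin{definition}[\citealp{dst03}, Definition~2]\label{def:T}
For an ordered program $\Pi=\{r_1,\dots,r_k\}$, the program $\T(\Pi)$ comprises the unnamed rules of
$\Ps$ and, for all $r,s\in\Pi$, $L\in\pbody{r}$, and $K\in\nbody{r}$, the rules
\[
\begin{array}{rrcl}
a_1(r):&\head{r}&\LPif&\ap{r}\\
a_2(r):&\ap{r}&\LPif&\ok{r},\body{r}\\
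b_1(r,L):&\bl{r}&\LPif&\ok{r},\naf L\\
b_2(r,K):&\bl{r}&\LPif&\ok{r},K\\[1ex]
c_1(r):&\ok{r}&\LPif&\rdy{r}{r_1},\dots,\rdy{r}{r_k}\\
c_2(r,s):&\rdy{r}{s}&\LPif&\naf\pref{r}{s}\\
c_3(r,s):&\rdy{r}{s}&\LPif&\pref{r}{s},\ap{s}\\
c_4(r,s):&\rdy{r}{s}&\LPif&\pref{r}{s},\bl{s}\ .
\end{array}
\]
\end{definition}

The result to be proved is the following.

\begin{theorem}[\citealp{dst03}, Theorem~3]\label{thm:main}
Let $\Pi$ be an ordered program over $\Lit$ and let $X\subseteq\Lit$ be consistent.

Then $X$ is a $<_X$-preserving answer set of $\Ps$ iff $X=Y\cap\Lit$ for some answer set $Y$
of~$\T(\Pi)$.
\end{theorem}

\subsection{Formal Elaboration}
\label{sec:runs}

Fix an ordered program $\Pi$ and a consistent set $X\subseteq\Lit$. We assume neither that $X$ is an
answer set nor that $<_X$ is an order. Put $\Gamma=\Gamma^X_{\Ps}$ and, for a set $S$ of rules,
\[
H(S)=\{\head{r}\mid r\in S\cap\Gamma\}\ .
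\]
The conditions of Definition~\ref{def:dynamic} compare a rule only with its predecessors, so they
make sense for partial enumerations too.

\begin{definition}\label{def:run}
A rule $r\in\Ps$ is \emph{enabled} at $S\subseteq\Ps$ if
\begin{itemize}
\item[(E1)] every $s$ above $r$ satisfies $s\in S$ and $\pref{r}{s}\in H(S)$; and
\item[(E2)] if $r\in\Gamma$, then $\pbody{r}\subseteq H(S)$; if $r\notin\Gamma$, then
$\pbody{r}\not\subseteq X$ or $H(S)$ defeats $r$.
\end{itemize}
A \emph{run} is a sequence of distinct rules, each enabled at the set of its predecessors. It is
\emph{maximal} if no rule can be appended.
\end{definition}

We use the same letter for a run and for its set of rules. Maximal runs exist since $\Ps$ is finite,
and a maximal run $S$ contains every rule enabled at $S$.

For illustration, take program~(\ref{eq:example}) and let $O=\{n_2\prec n_1,\neg\pref{1}{2}\}$. For
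$X=\{p\}\cup O$, the sequence $r_3,r_1,r_2$ followed by the unnamed rules is a maximal run $S$, and
$H(S)=X$. For $X=\{q\}\cup O$, a maximal run $S$ contains only $r_3$ and the unnamed rules, because
$r_1$ waits to be defeated by $q$ while $r_2$ waits for $r_1$. Here $H(S)=O\neq X$.

The equation $H(S)=X$ characterises both sides of Theorem~\ref{thm:main}. The first proposition
concerns the original program only.

\begin{proposition}\label{prop:source}
$X$ is a $<_X$-preserving answer set of $\Ps$ iff $H(S)=X$ for some maximal run $S$. Moreover, any
maximal run with $H(S)=X$ contains all rules of $\Ps$.
\end{proposition}

The second proposition concerns the translation.

\begin{proposition}\label{prop:target}
Let $S$ be any maximal run. Then $H(S)=X$ iff $X=Y\cap\Lit$ for some answer set $Y$ of $\T(\Pi)$.
\end{proposition}

Since a maximal run exists, Theorem~\ref{thm:main} is the conjunction of these two equivalences.

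\subsection{Static Preferences}

A \emph{statically ordered} program $(\Pi,<)$ is a program $\Pi$ over $\LA$ with a strict partial
order $<$ on its rules. It stands for the ordered program
$\overline{\Pi}=\Pi\cup\{\pref{r}{s}\LPif{}\mid r<s\}$. In this setting \citet[Definition~1]{dst03}
enumerate only the generating rules.

\begin{definition}\label{def:static}
A consistent answer set $X$ of $\Pi$ is \emph{$<$-preserving} if $\Gamma^X_\Pi$ has an enumeration
$g_1,\dots,g_m$ such that, with $G_i=\{\head{g_k}\mid k<i\}$, the following hold for all $i,j$:
\begin{enumerate}
\item $\pbody{g_i}\subseteq G_i$;
\item if $g_i<g_j$, then $j<i$; and
\item if $g_i<s$ and $s\in\Pi\setminus\Gamma^X_\Pi$, then $\pbody{s}\not\subseteq X$ or $G_i$
defeats $s$.
\end{enumerate}
\end{definition}

\begin{theorem}[\citealp{dst03}, Theorem~2]\label{thm:static}
Let $(\Pi,<)$ be a statically ordered program and let $X\subseteq\LA$ be consistent.

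Then $X$ is a $<$-preserving answer set of $\Pi$ iff $X=Y\cap\LA$ for some answer set $Y$
of~$\T(\overline{\Pi})$.
\end{theorem}

Runs help here too. One need not find positions for the non-generating rules in a given enumeration.
By Proposition~\ref{prop:source}, it is enough to show that a maximal run omits no generating rule.

\section{Brewka and Eiter's Approach}
\label{sec:be}

The other major correctness result of \citet{dst03} concerns the semantics of \citet{be99}. Let
$(\Pi,<)$ be statically ordered and let $X$ be a consistent answer set of $\Pi$. A rule $r$ is a
\emph{zombie} if $\pbody{r}\subseteq X$ and $\head{r}\notin X$. It is \emph{dead} if
$\head{r}\in X$ and $X$ defeats $r$. By definition, a set is \emph{\BE-preferred} for $<$ if it is
an answer set of $\Pi$ that is \BE-preferred for some total order $\ll$ extending $<$. For total
orders we use, as \citet{dst03} do, the following characterisation
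\citep[Proposition~5.1]{be99}:
\begin{quote}
$X$ is \BE-preferred for $\ll$ iff for each zombie $r$ there is some $s\in\Gamma^X_\Pi$ with
$r\ll s$ and $\head{s}\in\nbody{r}$.
\end{quote}

\subsection{Encoding}

The encoding keeps $\Pi$ itself, and rebuilds its answer set in a disjoint copy of the language. We
write $L'$ for the copy of a literal $L$, and $Z'$ for the copy of a set $Z$.

\begin{definition}[\citealp{dst03}, Section~5.3]\label{def:U}
The program $\U(\Pi,<)$ comprises $\Pi$, the facts $\pref{r}{s}\LPif{}$ for $r<s$, the rules $t$,
$as$, and $c_1$--$c_4$ over the names of $\Pi$, and, for all $r,s\in\Pi$, $L\in\pbody{r}$,
$K\in\nbody{r}$, and $J\in\nbody{s}$, the rules
\[
\begin{array}{rrcl}
a_1(r):&\head{r}'&\LPif&\ap{r}\\
a_2(r):&\ap{r}&\LPif&\ok{r},\body{r},\naf\nbody{r}'\\
b_1(r,L):&\bl{r}&\LPif&\ok{r},\naf L,\naf L'\\
b_2(r,K):&\bl{r}&\LPif&\ok{r},K,K'\\
c_5(r,s,J):&\rdy{r}{s}&\LPif&\head{s},J\\
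d(r):&&\LPif&\naf\ok{r}\ .
\end{array}
\]
In $a_2(r)$, the operator $\mathit{not}$ is applied to each member of $\nbody{r}'$.
\end{definition}

\subsection{Formal Elaboration}

\begin{theorem}[\citealp{dst03}, Theorem~7]\label{thm:be}
Let $(\Pi,<)$ be a statically ordered program and let $X\subseteq\LA$ be consistent.

Then $X$ is a \BE-preferred answer set of $(\Pi,<)$ iff $X=Y\cap\LA$ for some answer set $Y$
of~$\U(\Pi,<)$.
\end{theorem}

The proof follows the pattern of Proposition~\ref{prop:target}, with a weaker notion of being
enabled. The rules above $r$ must still precede $r$, but beyond this only zombies have to wait,
namely until they are defeated. A run through all of $\Pi$ is then a single total order that works
for all zombies at once.

\section{Other Approaches}
\label{sec:related}

The only earlier proof of Theorem~\ref{thm:main} known to us is that of \citet{dst03}. For
completeness of the translation, it builds a tagged set from a full enumeration, checks that this
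set is closed under the reduct, and derives its members by induction along the enumeration. For
soundness, it starts afresh. It uses an induction on $<_X$ showing that every rule is applied or
blocked, a second closure check, and an induction on the stages of the immediate consequence
operator. It then extracts an enumeration from a grounded enumeration of the generating rules of the
translated program, and verifies the four conditions one by one.

The tagged set and the two steps in our proof of Proposition~\ref{prop:target} come from the
completeness half of that proof. What we add is that they work for an incomplete run and a candidate
not yet known to be an answer set. In this form they give soundness as well. The separate soundness
argument is replaced by the few lines of Proposition~\ref{prop:source}, and derivations in the
translated program never have to be ordered or compared.

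The closest work in spirit is that of \citet{sw03}. For statically ordered programs, they define a
preference-respecting consequence operator. They show that its fixpoints are the order preserving
answer sets, presenting this as an extension of Theorem~\ref{thm:static}, and they relate it to the
translation also for candidates that are not fixpoints (their Theorems~14 and~15).
Proposition~\ref{prop:target} may be seen as a sequential, dynamic relative of these results. A run
records rules rather than literals, blocked rules included. It is therefore already an enumeration
of the kind that Definition~\ref{def:dynamic} asks for, and no operator has to be related to
enumerations. \citet{ksl03} likewise decide rules step by step, by sequences of partial colourings
of a dependency graph.

Greedy recognition of \BE-preferred answer sets is due to \citet{be99}; see also \citet{eflp03}, who
implement it by a meta-interpreter. We borrow from this line of work the terms ``zombie'' and
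``dead'', and the runs used for Theorem~\ref{thm:be} are a version of that procedure. Finally, it is
classical that forward chaining reaches the least model \citep{ek76}, and that answer sets are the
models with non-circular support \citep{fages91}.

\section{Discussion}
\label{sec:discussion}

We have reproved the correctness of $\T$ by reducing both of its sides to the equation $H(S)=X$ for a
maximal run $S$. Two further facts can be read off the argument. First,
Proposition~\ref{prop:target} holds for \emph{every} maximal run. So a consistent candidate can be
tested for order preservation without backtracking, even when preferences are dynamic. Second, the
proof identifies the answer set $Y$ of Theorem~\ref{thm:main} as the set $Y(\Ps)$ defined in the
appendix. Hence $Y$ is determined by $X$, and contains $\ok{r}$ and exactly one of $\ap{r}$ and
$\bl{r}$ for each $r\in\Pi$. This is Proposition~2 of \citet{dst03}, which is an ingredient of the
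original proof and a consequence of ours.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:order}}

\begin{proof}[Proof of Proposition~\ref{prop:source}]
Conditions~1 and~2 of Definition~\ref{def:dynamic} amount to (E1), and Conditions~3 and~4 to (E2).
So the enumerations required there are the runs containing all of $\Ps$.

\emph{Only-if part.} Such a run is maximal, and $H(\Ps)=X$ because $X$ is an answer set.

\emph{If part.} Let $S$ be a maximal run with $H(S)=X$. Then (E2) holds at $S$ for every rule, by the
definition of $\Gamma$, and (E1) only requires the rules above $r$ to be in $S$. In particular, $S$
contains all unnamed rules, so $X=H(S)$ is closed under them. As $X$ is consistent, $<_X$ is
therefore transitive and irreflexive. If $\Ps\setminus S$ were non-empty, a $<_X$-maximal element of
it would be enabled at $S$. Hence $S$ contains all of $\Ps$.

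It follows that $X=H(\Ps)$ is closed under $(\Ps)^X$. By (E2) and induction along the run, the heads
of all rules in $\Gamma$ belong to $\lm((\Ps)^X)$. So $X$ is an answer set of $\Ps$, and $S$ shows
that it is $<_X$-preserving.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:target}]
Let $P=\T(\Pi)^X$ and $M=\lm(P)$. No tag occurs under $\mathit{not}$, so $\T(\Pi)^Y=P$ whenever
$Y\cap\Lit=X$. If such a $Y$ is an answer set, it is consistent, since it does not contain all
literals, and so $Y=M$. Conversely, if $M\cap\Lit=X$, then $M$ is consistent, its other members
being atoms, and so it is an answer set. We must thus show that
\begin{equation}\label{eq:goal}
H(S)=X\qquad\text{iff}\qquad M\cap\Lit=X\ .
\end{equation}

For $R\subseteq\Ps$, let $Y(R)$ be the closure of
\begin{equation}\label{eq:seed}
H(R)\ \cup\ \{\ap{r}\mid r\in R\cap\Pi,\ r\in\Gamma\}\ \cup\
\{\bl{r}\mid r\in R\cap\Pi,\ r\notin\Gamma\}
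\end{equation}
under the rules of $P$ that stem from $c_1$--$c_4$. Then $Y(R)\cap\Lit=H(R)$, and $Y(R)$ is closed
under the rules $a_1$ too. If $s$ is not above $r$, then $\rdy{r}{s}$ is a fact of $P$; otherwise it
can only come from $c_3$ or $c_4$. Hence, for $r\in\Pi$,
\begin{equation}\label{eq:ok}
\ok{r}\in Y(R)\qquad\text{iff}\qquad r\text{ satisfies (E1) at }R\ .
\end{equation}
The remaining rules of $P$ are the unnamed rules and, for $r\in\Pi$,
\[
\begin{array}{llll}
(\alpha)&\ap{r}\LPif\ok{r},\pbody{r}&&\text{if $X$ does not defeat $r$,}\\
(\beta)&\bl{r}\LPif\ok{r}&&\text{if }\pbody{r}\not\subseteq X,\\
(\gamma)&\bl{r}\LPif\ok{r},K&&\text{for }K\in\nbody{r}.
\end{array}
\]

\emph{Step 1: $Y(R)\subseteq M$ for every run $R$.} As $M$ is closed under $P$, it suffices to show
that $M$ includes the set~(\ref{eq:seed}). We use induction on the length of the run; for the empty
run this set is empty. Let $Y(R)\subseteq M$, and append a rule $r$ enabled at $R$. Suppose
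$r\in\Pi$. By (\ref{eq:ok}) and (E2), $Y(R)$ includes the body of $(\alpha)$ if $r\in\Gamma$, and
that of $(\beta)$ or of some $(\gamma)$ if $r\notin\Gamma$. In the first case $M$ contains $\ap{r}$
and, by $a_1(r)$, also $\head{r}$. In the second it contains $\bl{r}$. An unnamed $r$ contributes
to~(\ref{eq:seed}) only if $r\in\Gamma$. Then $\body{r}\subseteq H(R)\subseteq M$ by (E2), and so
$\head{r}\in M$.

\emph{Step 2: if $H(S)\subseteq X$, then $Y(S)$ is closed under $P$.} Suppose $Y(S)$ includes the
body of one of the rules $(\alpha)$, $(\beta)$, $(\gamma)$ for $r$. Then $r$ satisfies (E1) at $S$,
by~(\ref{eq:ok}). For $(\alpha)$ we have $\pbody{r}\subseteq H(S)\subseteq X$, so $r\in\Gamma$. For
$(\beta)$ we have $\pbody{r}\not\subseteq X$, and for $(\gamma)$ we have $K\in H(S)\subseteq X$, so
$r\notin\Gamma$. In each case (E2) holds. Thus $r\in S$ by maximality, and the head in question
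belongs to $Y(S)$. Likewise, an unnamed rule with body in $H(S)$ is in $\Gamma$ and is enabled at
$S$, so its head is in $H(S)$.

Now Step~1 gives $H(S)\subseteq M\cap\Lit$. So either equation in~(\ref{eq:goal}) implies
$H(S)\subseteq X$. The two steps then give $Y(S)=M$, whence $H(S)=M\cap\Lit$, and the other equation
follows.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. In the remaining proofs we write
\[
O=\{\pref{r}{s},\ \neg\pref{s}{r}\mid r<s\}\ .
\]
Since $<$ is a strict partial order, $O$ is consistent, and it is the least set closed under the
preference facts and the rules $t$ and $as$.

\begin{proof}[Proof of Theorem~\ref{thm:static}]
The rules added to $\Pi$ in $\overline{\Pi}^{\star}$ share no atom with $\Pi$. So the consistent
answer sets of $\overline{\Pi}^{\star}$ are the sets $X\cup O$, where $X$ is a consistent answer set
of $\Pi$, and $<_{X\cup O}$ is $<$. Also, an answer set of $\T(\overline{\Pi})$ is consistent if its
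restriction to $\LA$ is. By Theorem~\ref{thm:main}, it remains to show that a consistent answer set
$X$ of $\Pi$ is $<$-preserving iff $X\cup O$ satisfies Definition~\ref{def:dynamic}
for~$\overline{\Pi}$.

\emph{If part.} Restrict the given enumeration to $\Gamma^X_\Pi$. This keeps all generating rules
with heads in $\LA$. Conditions~1 and~2 of Definition~\ref{def:static} follow from Conditions~3
and~1 of Definition~\ref{def:dynamic}, respectively, and Condition~3 follows from Conditions~1
and~4.

\emph{Only-if part.} Let $g_1,\dots,g_m$ be as in Definition~\ref{def:static}, and let $S$ be a
maximal run for $\overline{\Pi}$ and $X\cup O$. The preference facts are always enabled, so they are
in $S$. Hence so are the rules $as(r,s)$ for $r<s$, and $O\subseteq H(S)$. We show that every $g_i$
is in $S$. Then $H(S)=X\cup O$, and Proposition~\ref{prop:source} applies.

Otherwise, take the least $i$ with $g_i\notin S$, so that $G_i\subseteq H(S)$. Let $s$ be
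$<$-maximal among the rules outside $S$ that equal $g_i$ or are above it. By transitivity, all rules
above $s$ are in $S$, so $s$ satisfies (E1) at $S$. If $s$ is generating, then $s=g_i$ by
Condition~2 and the choice of $i$, and Condition~1 gives (E2). If not, Condition~3 gives (E2). So
$s$ is enabled at $S$, contradicting maximality.
\end{proof}

\subsection{Proofs of Section~\ref{sec:be}}

\begin{proof}[Proof of Theorem~\ref{thm:be}]
Let $U$ be $\U(\Pi,<)$ without the constraints $d(r)$. These select the consistent answer sets of $U$
that contain every $\ok{r}$, and any answer set $Y$ with $Y\cap\LA=X$ is consistent. The only rules
of $U$ with heads in $\LA$ are those of $\Pi$, so $\lm(U^Y)\cap\LA=\lm(\Pi^X)$ whenever
$Y\cap\LA=X$. Thus both sides of the theorem imply that $X$ is an answer set of $\Pi$, and we assume
this. Put $\Gamma=\Gamma^X_\Pi$, and define $H(S)$ as before.

Call $Y$ \emph{suitable} if $Y\cap\LA=X$, its preference literals are those of $O$, and its primed
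literals lie in $X'$. If $Y\cap\LA=X$, then $\lm(U^Y)$ is suitable, because $\ap{r}$ is derivable
only for $r\in\Gamma$. All suitable sets yield the same reduct $P=U^{X\cup O}$, because $\naf L'$
never occurs in a rule without $\naf L$. Hence $M=\lm(P)$, which is consistent, is the unique answer
set of $U$ whose restriction to $\LA$ is $X$. The right-hand side of the theorem therefore says that
$\ok{r}\in M$ for all $r\in\Pi$.

In this proof, call $r\in\Pi$ \emph{enabled} at $S\subseteq\Pi$ if all rules above $r$ are in $S$
and, in case $r$ is a zombie, $H(S)$ defeats $r$. Define runs accordingly. By the characterisation
in Section~\ref{sec:be}, $X$ is \BE-preferred iff some run contains all of $\Pi$: such runs list the
admissible total orders from the top down. We claim that, for each maximal run $S$,
\begin{equation}\label{eq:be}
\ok{r}\in M\qquad\text{iff}\qquad\text{all rules above $r$ are in }S\ .
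\end{equation}
This implies the theorem. If $S$ contains all of $\Pi$, then (\ref{eq:be}) gives every $\ok{r}$.
Conversely, if $M$ contains every $\ok{r}$, then by (\ref{eq:be}) all rules other than zombies are
enabled at $S$. So $\Gamma\subseteq S$ and $H(S)=X$. As $X$ defeats each zombie, the zombies are
enabled as well, and $S$ contains all of $\Pi$.

\emph{If part of~(\ref{eq:be}).} We show by induction along the run that each $s\in S$ has
$\rdy{r}{s}\in M$ for all $r$, and $\head{s}'\in M$ if $s\in\Gamma$. The assertion then follows by
$c_1$ and $c_2$. If $s$ is dead, $c_5$ suffices. Otherwise, note that $\ok{s}\in M$ by the induction
hypothesis, $c_1$, and $c_2$. There are three cases. If $s\in\Gamma$, then $a_2$ and $a_1$ give
$\ap{s}$ and $\head{s}'$. If $\pbody{s}\not\subseteq X$, then $b_1$ gives $\bl{s}$. If $s$ is a
zombie, then $\nbody{s}$ contains the head $K$ of an earlier generating rule, so $K,K'\in M$, and
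$b_2$ gives $\bl{s}$. In each case $c_2$--$c_4$ give $\rdy{r}{s}$ for all $r$.

\emph{Only-if part of~(\ref{eq:be}).} It suffices to show that the following set is closed under
$P$, and so includes~$M$:
\begin{align*}
N={}&X\cup O\cup H(S)'\cup\{\ap{r}\mid r\in S\cap\Gamma\}\cup\{\bl{r}\mid r\in S\}\\
&\cup\{\rdy{r}{s}\mid r\not<s\text{, or }s\in S\text{, or $s$ is dead}\}\\
&\cup\{\ok{r}\mid\text{all rules above $r$ are in }S\}\ .
\end{align*}
Closure is immediate for the rules of $P$ that stem from $\Pi$, the preference facts, $t$, $as$,
$a_1$, and $c_2$--$c_5$. Suppose $N$ includes the body of a rule of $P$ stemming from $a_2(r)$,
$b_1(r,L)$, or $b_2(r,K)$. Then all rules above $r$ are in $S$ and, respectively, $r\in\Gamma$, or
$\pbody{r}\not\subseteq X$, or $H(S)$ defeats $r$. So $r$ is enabled at $S$; hence $r\in S$, and the
head in question is in $N$. Finally, suppose $N$ includes the body of $c_1(r)$. Then each rule above
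$r$ is in $S$ or is dead. If some of them were outside $S$, a $<$-maximal such rule would be dead,
hence no zombie, and by transitivity it would be enabled at $S$. This contradicts maximality, so
$\ok{r}\in N$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Brewka and Eiter(1999)]{be99}
Brewka, G., and Eiter, T. (1999).
Preferred answer sets for extended logic programs.
\emph{Artificial Intelligence}, 109(1--2), 297--356.

\bibitem[Delgrande et~al.(2003)]{dst03}
Delgrande, J.~P., Schaub, T., and Tompits, H. (2003).
A framework for compiling preferences in logic programs.
\emph{Theory and Practice of Logic Programming}, 3(2), 129--187. arXiv:cs/0203005.

\bibitem[Eiter et~al.(2003)]{eflp03}
Eiter, T., Faber, W., Leone, N., and Pfeifer, G. (2003).
Computing preferred answer sets by meta-interpretation in answer set programming.
\emph{Theory and Practice of Logic Programming}, 3(4--5), 463--498. arXiv:cs/0201013.

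\bibitem[Fages(1991)]{fages91}
Fages, F. (1991).
A new fixpoint semantics for general logic programs compared with the well-founded and the stable
model semantics.
\emph{New Generation Computing}, 9, 425--443.

\bibitem[Gelfond and Lifschitz(1991)]{gl91}
Gelfond, M., and Lifschitz, V. (1991).
Classical negation in logic programs and disjunctive databases.
\emph{New Generation Computing}, 9, 365--385.

\bibitem[Konczak et~al.(2003)]{ksl03}
Konczak, K., Schaub, T., and Linke, T. (2003).
Graphs and colorings for answer set programming with preferences.
\emph{Fundamenta Informaticae}, 57(2--4), 393--421.

\bibitem[Schaub and Wang(2003)]{sw03}
Schaub, T., and Wang, K. (2003).
A semantic framework for preference handling in answer set programming.
\emph{Theory and Practice of Logic Programming}, 3(4--5), 569--607. arXiv:cs/0301023.

\bibitem[van Emden and Kowalski(1976)]{ek76}
van Emden, M.~H., and Kowalski, R.~A. (1976).
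The semantics of predicate logic as a programming language.
\emph{Journal of the ACM}, 23(4), 733--742.

\end{thebibliography}

\end{document}
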